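# Learning Globally Optimal Behavior Policies from Offline Data: Minimax Rates and the Need for Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-chosen behavior policy reduces the variance of unbiased Monte Carlo policy evaluation. The best choice is known in closed form, but it depends on value functions that must be estimated. We show how to approach the globally optimal variance with inexact estimates. Our behavior policy carries one scalar of memory and is unbiased for all estimates. Its standard deviation exceeds the optimum by an amount linear in the root-mean-square Bellman residual under the target policy. Under Bellman completeness, an excess of $\varepsilon$ is reached from $O(CT^2d/\varepsilon^2)$ offline transitions, where $T$ is the horizon, $C$ measures coverage of the target policy, and $d$ is the log-size of the function classes. We prove a lower bound that matches in all four parameters. We also show that memory is necessary. Although the optimal behavior policy is Markov, a learner that outputs Markov policies can need exponentially many trajectories in $T$ to improve reliably on on-policy Monte Carlo by any fixed fraction.

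## 1. Introduction

Policies for inventory control, matching and other sequential decision problems are usually tested online before they are adopted. Online episodes are expensive, while logged transitions are often plentiful. A natural compromise lets the logs choose the policy that collects the online episodes and corrects for that choice by importance sampling. Errors in the offline analysis then affect the variance of the estimate but not its mean.

Liu, Chen, Ma and Zhang, cited below as Liu et al. (2023), developed this approach. Their main theorem identifies the behavior policy that minimizes the variance of per-decision importance sampling (PDIS). Liu et al. (2025) lowered this minimum by optimizing a baseline together with the policy. We denote the resulting variance by $\sigma_*^2$.

Both optimality theorems assume exact value functions. For learned functions, Liu et al. (2023) give a guarantee with three limitations. It concerns a one-step surrogate of the optimal policy. It assumes a relative error bound at every state and action. Its online sample bound contains a term exponential in the horizon. We remove all three limitations and determine how much offline data the global optimum requires.

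1. **Optimality under approximation error.** From any estimates with mean-square Bellman residual $\Delta^2$, we construct a behavior policy with standard deviation at most $\sigma_*+5\Delta$ (Theorem 1). Letting $\Delta\to0$ recovers the exact optimum.
2. **Offline learning.** A model-free learner attains $\sigma_*+O(T\sqrt{Cd/m})$ from $m$ transitions. The data need to cover only the target policy (Theorem 2).
3. **Online sample complexity.** The leading term is governed by $\sigma_*^2$, and the exponential term becomes linear in $T$ (Theorem 3).
4. **Minimax optimality.** No learner improves on the rate $T\sqrt{Cd/m}$ (Theorem 4).
5. **Necessity of memory.** Learners that output Markov policies, including the algorithms of Liu et al. (2023, 2025), can need exponentially more data (Theorem 5).

**Roadmap.** Sections 2 and 3 give related work and notation. Section 4 treats a single decision, and Section 5 proves the main theorem. Sections 6 and 7 derive the offline and online sample bounds. Section 8 states the lower bounds. The remaining proofs are in the appendix.

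## 2. Related Work

**Behavior Policy Design.** Hanna et al. (2017) search for a behavior policy by gradient descent, and Chen et al. (2026) make that search robust to changes in the dynamics. Mukherjee et al. (2022) study tabular tree-structured problems. Douglas et al. (2026) treat noisy reward estimates in contextual bandits. Our benchmark and its recursion come from Liu et al. (2025), and our estimator is the doubly robust estimator of Jiang and Li (2016). Estimators based on marginal density ratios can have smaller asymptotic variance (Kallus and Uehara 2020). They are generally biased when those ratios are learned, and we do not consider them.

**Robust Importance Sampling.** Mixing a proposal with the target distribution is called defensive sampling (Hesterberg 1995, Owen and Zhou 2000). Papini et al. (2024) apply it to learned behavior policies for policy gradients. Our policy is a defensive mixture over switching times, and its update resembles the change-point filter of Shiryaev (1963). Our proof uses a Lyapunov function, as in Blanchet et al. (2012) and Awad et al. (2013). Those arguments use pointwise drift inequalities. The switching construction lets us pay for violations only in mean square.

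**Offline Learning.** Our learner follows the minimax Bellman residual method (Antos et al. 2008, Xie and Jiang 2020). We add a test for square roots of second moments, in the spirit of Hellinger-type regression (Baraud 2011, Foster and Krishnamurthy 2021). The proof of Theorem 4 hides informative states among irrelevant ones. This idea is due to Foster et al. (2022), and Xi and Xie (2026) hide transition rates in this way to prove a quadratic horizon lower bound for policy optimization.

## 3. Background

Consider an MDP with a measurable state space, a finite action space, a bounded reward function $r$, a transition kernel $p$ and horizon $T$. The state may include the time step. The initial state $s_0$ is fixed; a random initial state is handled by prepending one step. The target policy $\pi$ has value functions $q_t,v_t$ and performance $J(\pi)=v_0(s_0)$.

For state-action functions $g_0,\dots,g_{T-1}$ and a state function $\phi$, write
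$$\bar g_t(s)\doteq\sum_a\pi_t(a|s)g_t(s,a),\qquad \|g_t\|^2\doteq\mathbb E_\pi[g_t(S_t,A_t)^2],\qquad P\phi(s,a)\doteq\mathbb E_{s'\sim p(\cdot|s,a)}[\phi(s')],$$
with $\bar g_T\doteq0$. Sums over $t$ run from $0$ to $T-1$. Let $\omega_t\doteq Pv_{t+1}^2-(Pv_{t+1})^2$.

A behavior policy $\mu_t(a|\mathcal H_t)$ may depend on the history $\mathcal H_t=(S_0,A_0,\dots,S_t)$ of the current episode. It is *Markov* if it depends only on $(t,S_t)$. We require $\mu_t(a|\mathcal H_t)>0$ whenever $\pi_t(a|S_t)>0$, so that unbiasedness never depends on what was learned offline. Put
$$\rho_t\doteq\frac{\pi_t(A_t|S_t)}{\mu_t(A_t|\mathcal H_t)},\qquad \rho_{k:t}\doteq\prod_{i=k}^t\rho_i .$$

For a bounded baseline $b$, the estimator from one episode is
$$Y\doteq\bar b_0(s_0)+\sum_t\rho_{0:t}\,\delta_t,\qquad \delta_t\doteq r(S_t,A_t)+\bar b_{t+1}(S_{t+1})-b_t(S_t,A_t).\tag{1}$$
The choice $b=0$ gives PDIS. We write $\sigma^2(\mu,b)$ for the variance of $Y$, and $\sigma_\pi^2\doteq\sigma^2(\pi,0)$ for the variance of on-policy Monte Carlo.

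## 4. Robust Variance Reduction in Statistics

We use the following form of the Cauchy–Schwarz inequality, with the convention $0/0=0$.

**Lemma 1 (Splitting).** *Let $x,y,u\ge0$ and $v>0$, with $x=0$ if $u=0$. Then*
$$\frac{(x+y)^2}{u+v}\le\frac{x^2}{u}+\frac{y^2}{v}.$$

Suppose we want $\mathbb E_{A\sim\pi}[q(A)]$ and have an estimate $f\ge0$ of $|q|$. Sampling from $\mu\propto\pi\cdot(f+\lambda)$ gives
$$\mathbb E_\mu[(\rho q)^2]=(\bar f+\lambda)\,\mathbb E_\pi\Big[\frac{q^2}{f+\lambda}\Big]\le(\bar f+\lambda)\Big(\bar f+\frac{\mathbb E_\pi[(|q|-f)^2]}{\lambda}\Big).$$
The mass $f$ pays for the predicted part of $q$, and the reserve $\lambda$ pays for the error. In a sequential problem a new error arises at every step, so we will release the reserve gradually.

## 5. Robust Variance Reduction in Reinforcement Learning

### 5.1. Globally Optimal Variance

Define, backward in time,
$$f_t^*\doteq\sqrt{\omega_t+P(\bar f^*_{t+1})^2},\qquad \sigma_*\doteq\bar f_0^*(s_0).$$
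Liu et al. (2025) show that the baseline $q$ with the Markov policy $\propto\pi f^*$ has variance $\sigma_*^2$, and that this is at most the optimal PDIS variance of Liu et al. (2023). Their policy may omit actions with $f^*=0$.

Let $\theta=(b,f)$ be any bounded estimate of $(q,f^*)$ with $f\ge0$. Define
$$e_t\doteq\mathbb E[\delta_t|S_t,A_t],\qquad c_t\doteq\mathbb E[\delta_t^2|S_t,A_t],\qquad h_t\doteq\sqrt{c_t+P\bar f_{t+1}^{\,2}}.$$
The Bellman operator $\mathcal T\theta\doteq(b+e,h)$ has the fixed point $(q,f^*)$. We measure the error of $\theta$ by
$$\Delta^2\doteq\Delta_b^2+\Delta_f^2,\qquad \Delta_b^2\doteq T\sum_t\|e_t\|^2,\qquad \Delta_f^2\doteq T\sum_t\|h_t-f_t\|^2 .$$
All of these norms are averages under the target policy.

**Lemma 2 (Unbiasedness and Variance).** *For every behavior policy $\mu$ and baseline $b$:*

- *(a) $\mathbb E[Y]=J(\pi)$ and $\sigma^2(\mu,b)\ge\mathbb E_\pi\sum_t\rho_{0:t}\omega_t\ge\sigma_*^2$.*
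- *(b) If $\rho_{0:t}\le K$ for all $t$, then $\sigma^2(\mu,b)\le\mathbb E_\pi\sum_t\rho_{0:t}\omega_t+K\Delta_b^2$.*
- *(c) The functions $\gamma_t\doteq|\sqrt{c_t}-\sqrt{\omega_t}|$ satisfy $\sum_t\|\gamma_t\|^2\le2\Delta_b^2$.*

Appendix A.1 gives the proof. By part (a), memory is of no use when the MDP is known.

### 5.2. Switching Behavior Policy

Fix $\lambda>0$ and let $\hat\sigma\doteq\bar f_0(s_0)$. Let $\ell_t\doteq f_t/\bar f_t$, with $\ell_t\doteq1$ where $\bar f_t=0$. The plug-in policy is $\pi\ell$. Our policy instead maintains a scalar $X_t$ and a deterministic reserve $\Gamma_t$:
$$X_0\doteq\hat\sigma,\qquad X_{t+1}\doteq X_t\,\ell_t(S_t,A_t)+\frac\lambda T,\qquad \Gamma_t\doteq\lambda\Big(2-\frac tT\Big),$$
$$\mu_t^\lambda(a|\mathcal H_t)\doteq\pi_t(a|S_t)\,\frac{X_t\,\ell_t(S_t,a)+\Gamma_t}{X_t+\Gamma_t}.\tag{2}$$
Since $\bar\ell_t=1$, this is a probability distribution. Its trajectory law is a mixture with the following unnormalized weights:

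- weight $\hat\sigma$ on using the plug-in policy throughout;
- weight $\lambda/T$, for each $t$, on following $\pi$ through step $t$ and the plug-in policy afterward;
- weight $\lambda$ on following $\pi$ throughout.

**Theorem 1 (Global Optimality under Approximation Error).** *For every bounded $(b,f)$ with $f\ge0$ and every $\lambda>0$, the estimator (1) under $\mu^\lambda$ is unbiased, its weights satisfy $\rho_{0:t}\le2+\hat\sigma/\lambda$, and*
$$\sigma^2(\mu^\lambda,b)\le(\hat\sigma+2\lambda)\Big(\hat\sigma+\frac{3\Delta^2}{\lambda}\Big),\qquad|\hat\sigma-\sigma_*|\le\sqrt3\,\Delta.\tag{3}$$
*In particular, if $\lambda\ge\Delta$, then*
$$\sigma_*\le\sigma(\mu^\lambda,b)\le\sigma_*+5\lambda .$$

*Proof.* Unbiasedness and the lower bound follow from Lemma 2(a). Because $X_t\ell_t+\Gamma_t=X_{t+1}+\Gamma_{t+1}$, the weights telescope:
$$\rho_{0:t}=\frac{\hat\sigma+2\lambda}{X_{t+1}+\Gamma_{t+1}}\le\frac{\hat\sigma+2\lambda}{X_{t+1}+\lambda}\le\frac{\hat\sigma+2\lambda}{\lambda}.\tag{4}$$

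*Step 1: a Lyapunov inequality.* Let $\Phi_t\doteq\bar f_t(S_t)^2/X_t$, so that $\Phi_0=\hat\sigma$ and $\Phi_T=0$. We have $X_t>0$ unless $t=0$ and $\hat\sigma=0$. Hence, almost surely under $\pi$, $X_t\ell_t=0$ implies $f_t=0$. Since $X_{t+1}$ is determined by $(\mathcal H_t,A_t)$, Lemma 1 gives
$$\mathbb E_\pi\Big[\frac{c_t}{X_{t+1}}+\Phi_{t+1}\,\Big|\,\mathcal H_t,A_t\Big]=\frac{h_t^2}{X_t\ell_t+\lambda/T}\le\frac{f_t^2}{X_t\ell_t}+\frac{T(h_t-f_t)^2}{\lambda}.$$
The first term on the right equals $f_t\bar f_t/X_t$, whose mean given $\mathcal H_t$ is $\Phi_t$. Taking expectations and summing over $t$,
$$\mathbb E_\pi\sum_t\frac{c_t}{X_{t+1}}\le\hat\sigma+\frac{\Delta_f^2}{\lambda}.\tag{5}$$

*Step 2: the variance.* Since $\sqrt{\omega_t}\le\sqrt{c_t}+\gamma_t$,
$$\begin{aligned}
\frac{\sigma^2(\mu^\lambda,b)}{\hat\sigma+2\lambda}&\le\mathbb E_\pi\sum_t\frac{\omega_t}{X_{t+1}+\lambda}+\frac{\Delta_b^2}{\lambda}&&\text{(Lemma 2(b) and (4))}\\
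&\le\mathbb E_\pi\sum_t\Big(\frac{c_t}{X_{t+1}}+\frac{\gamma_t^2}{\lambda}\Big)+\frac{\Delta_b^2}{\lambda}&&\text{(Lemma 1)}\\
&\le\hat\sigma+\frac{\Delta_f^2+3\Delta_b^2}{\lambda}.&&\text{((5) and Lemma 2(c))}
\end{aligned}$$
This proves the first inequality in (3).

*Step 3: comparison with the optimum.* Define $\tilde f$ by the same recursion as $f^*$, with $c_t$ in place of $\omega_t$. Each of $h_t,\tilde f_t,f_t^*$ at $(s,a)$ is the norm of a vector in $\mathbb R\times L_2(p(\cdot|s,a))$. The reverse triangle inequality and Jensen's inequality therefore give
$$\|h_t-\tilde f_t\|\le\|f_{t+1}-\tilde f_{t+1}\|,\qquad\|\tilde f_t-f_t^*\|^2\le\|\gamma_t\|^2+\|\tilde f_{t+1}-f_{t+1}^*\|^2,$$
where terms with index $T$ vanish. Iterating the first inequality gives $\|f_0-\tilde f_0\|\le\sum_t\|f_t-h_t\|\le\Delta_f$. Iterating the second gives $\|\tilde f_0-f_0^*\|\le\sqrt2\,\Delta_b$. Hence
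$$|\hat\sigma-\sigma_*|\le\Delta_f+\sqrt2\,\Delta_b\le\sqrt3\,\Delta.$$

Finally, if $\lambda\ge\Delta$, then (3) and the arithmetic–geometric mean inequality give $\sigma(\mu^\lambda,b)\le\hat\sigma+\frac52\lambda\le\sigma_*+5\lambda$. ∎

**Remark 1 (Unknown error level).** If $\hat\sigma>0$, the choice $\lambda=\tau\hat\sigma/2$ requires no knowledge of $\Delta$. It gives $\sigma^2\le(1+\tau)(\hat\sigma^2+6\Delta^2/\tau)$ for every $\tau>0$.

**Remark 2 (Plain PDIS).** Suppose $r\ge0$ and $b=0$. Then $\mathbb E[Y^2]=\mathbb E_\pi\sum_t\rho_{0:t}\hat r_t$, where $\hat r_t=2rq_t-r^2\ge0$ is the auxiliary reward of Liu et al. (2023). Define $h_t$ and $\tilde f_t$ with $\hat r_t$ in place of $c_t$. Then $\tilde f^2$ is their function $u$, and $\pi\tilde f$ is proportional to their optimal policy. For $\lambda\ge\Delta_f$, inequalities (4) and (5) and the first half of Step 3 show that $\sqrt{\mathbb E[Y^2]}$ exceeds its value under that policy by at most $\frac52\lambda$.

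**Remark 3 (The role of switching).** An ordinary defensive mixture does not give a linear rate. Let $T=3$, and let $\pi$ choose uniformly between two initial actions. The first leads to a fair $\pm1$ reward. After the second, $\pi$ takes with probability $x$ an action leading to such a reward, and otherwise earns nothing. Then $\sigma_*=(1+x)/2$.

Let $(b,f)$ be exact, except that $f=0$ instead of $x$ at the second initial action. Then $\Delta=\Theta(x)$. Any mixture of the plug-in policy and $\pi$ follows $\pi$ after that action, so its standard deviation is at least $(1+\sqrt x)/2$. For small $x$, the excess is of order $\sqrt\Delta$.

## 6. Learning the Behavior Policy from Offline Data

The offline data are $m$ independent tuples $(t,s,a,r,s')$, where $(t,s,a)$ has an unknown law $\nu$ and $s'\sim p(\cdot|s,a)$. The learner has two finite classes $\mathcal F,\mathcal G$ of pairs $(b,f)$. We assume $|r|\le B$, and $|b|\le B$ and $0\le f\le B$ in both classes. Write $\|(b,f)\|_\nu^2\doteq\mathbb E_\nu[b^2+f^2]$.

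**Assumption 1 (Target Coverage).** *For $t$ uniform on $\{0,\dots,T-1\}$, the law of $(t,S_t,A_t)$ under $\pi$ is at most $C\nu$.*

**Assumption 2 (Approximate Realizability and Completeness).** *Some $\theta\in\mathcal F$ has $\|\mathcal T\theta-\theta\|_\nu\le\eta$. For every $\theta\in\mathcal F$, some $\theta'\in\mathcal G$ has $\|\mathcal T\theta-\theta'\|_\nu\le\eta$.*

Least squares would control the residual of $f^2$, whereas Theorem 1 needs the residual of $f$. We use a different statistic. For a tuple and pairs $\theta=(b,f)$ and $\theta'=(b',f')$, let
$$y\doteq r+\bar b_{t+1}(s'),\qquad z\doteq(y-b)^2+\bar f_{t+1}(s')^2,$$
$$\Psi(\theta,\theta')\doteq(b'-b)\Big(y-\frac{b+b'}2\Big)+\frac{f'-f}{f'+f}\Big(z-\frac{f^2+f'^2}2\Big),$$
where $b,b',f,f'$ are evaluated at $(t,s,a)$. Let $\hat\Psi$ be the average of $\Psi$ over the data.

**Algorithm 1.**

1. Compute $\hat\theta=(\hat b,\hat f)\in\arg\min_{\theta\in\mathcal F}\max_{\theta'\in\mathcal G}\hat\Psi(\theta,\theta')$.
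2. Return the baseline $\hat b$ and the policy (2) built from $\hat f$ and $\lambda$.

**Theorem 2 (Offline Sample Complexity).** *Let Assumptions 1 and 2 hold, and define*
$$\lambda_m\doteq T\sqrt C\left(60B\sqrt{\frac{\log(2|\mathcal F||\mathcal G|/\delta_{\rm off})}{m}}+11\eta\right).$$
*With probability at least $1-\delta_{\rm off}$, the pair $\hat\theta$ has $\Delta\le\lambda_m$. On this event, Algorithm 1 with any $\lambda\ge\lambda_m$ satisfies*
$$\sigma(\mu^\lambda,\hat b)\le\sigma_*+5\lambda.$$

Appendix A.2 gives the proof. The bound involves neither the number of states nor the number of actions, and it needs no lower bound on any value function. The data do not have to cover the optimal behavior policy.

## 7. Online Sample Complexity

The weights in Theorem 1 are bounded uniformly in time, so the plain average of online episodes concentrates.

**Theorem 3 (Online Sample Complexity).** *Under the assumptions of Theorem 2, run Algorithm 1 with $\lambda=\lambda_m+\sqrt{TB\varepsilon}$. Let $\hat J$ be the average of (1) over*
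$$N=\Big\lceil\frac{2(\hat\sigma+3\lambda)^2}{\varepsilon^2}\log\frac2{\delta_{\rm on}}\Big\rceil$$
*independent episodes. With probability at least $1-\delta_{\rm off}-\delta_{\rm on}$, both $|\hat J-J(\pi)|\le\varepsilon$ and $\hat\sigma+3\lambda\le\sigma_*+5\lambda$.*

Appendix A.3 gives the proof. Apart from rounding, the number of episodes is
$$O\Big(\Big(\frac{\sigma_*^2+\lambda_m^2}{\varepsilon^2}+\frac{TB}{\varepsilon}\Big)\log\frac2{\delta_{\rm on}}\Big).$$

In the corresponding theorem of Liu et al. (2023), the variance term tends to that of the one-step policy, which is at least $\sigma_*^2$. Their coefficient of $1/\varepsilon$ grows at least like $(\hat q_{\max}/\hat q_{\min})^{T/2}$, where $\hat q$ is the conditional second moment of the return. They assume uniform relative accuracy for $\hat q$, whereas Theorem 2 derives the accuracy we need from the data.

## 8. Lower Bounds

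A *learner* is any randomized map from offline data to a behavior policy and a baseline, as defined in Section 3. It may know the family of MDPs. All MDPs in this section are finite, have two actions, and have returns in $[-1,1]$.

### 8.1. All Behavior Policies

**Theorem 4 (Minimax Lower Bound).** *Let $T\ge8$, $C\ge4$, $d\ge3$ and $m\ge CT^2d$. There is a family of MDPs with common $\pi,\nu,\mathcal F,\mathcal G$ that satisfies Assumptions 1 and 2 with $B=1$, $\eta=0$ and $\log(|\mathcal F||\mathcal G|)\le d$, and has the following property. For every learner there is a member on which, with probability at least $1/4$,*
$$\sigma(\mu,b)\ge\sigma_*+10^{-5}\,T\sqrt{Cd/m}.$$

Appendix A.4 gives the proof. Take $B=1$, $\eta=0$ and a fixed failure probability below $1/4$. By Theorems 2 and 4, reaching $\sigma_*+\varepsilon$ for small $\varepsilon$ then requires $\Theta(CT^2d/\varepsilon^2)$ transitions, with no logarithmic gap.

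### 8.2. Markov Behavior Policies

**Theorem 5 (Necessity of Memory).** *Fix $\alpha,\tau\in(0,1)$. Let $M\doteq\lfloor e^{\alpha\tau^2(T-2)/8}\rfloor$, and let $T$ be large enough that $M\ge\alpha^{-2}$. There is a family of MDPs with common $\pi,\mathcal F,\mathcal G$ that satisfies Assumptions 1 and 2 with $B=C=1$, $\eta=0$ and $\log(|\mathcal F||\mathcal G|)\le T$, and has the following properties.*

- *(a) On every member, Algorithm 1 attains variance at most $3\alpha\sigma_\pi^2$ with probability at least $1-\delta_{\rm off}$ from $O\big(\alpha^{-2}T^2(T+\log(1/\delta_{\rm off}))\big)$ transitions.*
- *(b) Suppose a learner receives at most $\tau M/4$ complete trajectories of $\pi$ and outputs a Markov behavior policy. Then there is a member on which, with probability at least $\tau/4$, its variance exceeds $(1-\tau)\sigma_\pi^2$.*

Appendix A.5 gives the proof. For example, take $\alpha=1/300$ and $\tau=1/2$. One scalar of memory then reduces the variance a hundredfold from $O(T^3)$ transitions. A Markov learner needs $e^{\Omega(T)}$ trajectories to halve the variance with probability $0.9$, even when it is given the exact baseline.

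The reason is that a Markov policy cannot tell how often it has already deviated from $\pi$. A deviation that helps when made once can be repeated at every step of a rare episode that the data never show. Under (2), a large accumulated weight means a small $X_t$, which moves the policy back toward $\pi$.

## 9. Conclusion

The globally optimal variance can be approached from offline transitions at a minimax-optimal rate while the estimator remains exactly unbiased. Doing so requires leaving the Markov class, and one scalar of memory suffices. Our results are statistical: the minimax step of Algorithm 1 need not be computationally efficient, although Theorem 1 applies to the output of any fitting method. The lower bounds concern estimators of the form (1). They do not restrict biased estimators or estimators that pool information across episodes.

## References

Antos A, Szepesvári C, Munos R (2008) Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*.

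Awad HP, Glynn PW, Rubinstein RY (2013) Zero-variance importance sampling estimators for Markov process expectations. *Mathematics of Operations Research*.

Baraud Y (2011) Estimator selection with respect to Hellinger-type risks. *Probability Theory and Related Fields*.

Blanchet J, Glynn P, Leder K (2012) On Lyapunov inequalities and subsolutions for efficient importance sampling. *ACM Transactions on Modeling and Computer Simulation*.

Chen C, Liu SD, Luo L, Chandra R, Jiang N, Zhang S (2026) Robust data-collection policy learning for low-variance online policy evaluation. arXiv:2608.24146.

Douglas C, Persson J, Provost F (2026) Logging policy design for off-policy evaluation. arXiv:2605.15108.

Foster DJ, Krishnamurthy A (2021) Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*.

Foster DJ, Krishnamurthy A, Simchi-Levi D, Xu Y (2022) Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.

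Hanna JP, Thomas PS, Stone P, Niekum S (2017) Data-efficient policy evaluation through behavior policy search. *ICML*.

Hesterberg T (1995) Weighted average importance sampling and defensive mixture distributions. *Technometrics*.

Jiang N, Li L (2016) Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.

Kallus N, Uehara M (2020) Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research*.

Liu SD, Chen C, Ma W, Zhang S (2023) Efficient policy evaluation with offline data informed behavior policy design. arXiv:2301.13734, extended version. Conference version by Liu and Zhang, *ICML* 2024.

Liu SD, Chen C, Zhang S (2025) Doubly optimal policy evaluation for reinforcement learning. *ICLR*.

Mukherjee S, Hanna JP, Nowak RD (2022) ReVar: Strengthening policy evaluation via reduced variance sampling. *UAI*.

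Owen A, Zhou Y (2000) Safe and effective importance sampling. *Journal of the American Statistical Association*.

Papini M, Manganini G, Metelli AM, Restelli M (2024) Policy gradient with active importance sampling. arXiv:2405.05630.

Shiryaev AN (1963) On optimum methods in quickest detection problems. *Theory of Probability and Its Applications*.

Xi S, Xie T (2026) Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.

Xie T, Jiang N (2020) Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*.

## Appendix A. Proofs

### A.1. Proof of Lemma 2

Let $g_t\doteq q_t-b_t$ and $\zeta_t\doteq r(S_t,A_t)+v_{t+1}(S_{t+1})-q_t(S_t,A_t)$. Then $\delta_t=\zeta_t+g_t-\bar g_{t+1}$, and rearranging (1) gives
$$Y-J(\pi)=\sum_t\rho_{0:t-1}(\rho_tg_t-\bar g_t)+\sum_t\rho_{0:t}\zeta_t .$$
Under $\mu$, these terms are integrable martingale differences for the filtration that reveals $A_0,S_1,A_1,\dots$ in order. Hence $Y$ is unbiased. If its variance is finite, the terms are square integrable and orthogonal, so
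$$\sigma^2(\mu,b)=\mathbb E_\pi\sum_t\rho_{0:t}\omega_t+\mathcal R,\qquad\mathcal R\doteq\sum_t\mathbb E_\mu\big[\rho_{0:t-1}^2(\rho_tg_t-\bar g_t)^2\big]\ge0 .$$
This proves the first inequality in (a), which is trivial when the variance is infinite.

For the second, let $W_t\doteq\mathbb E_\pi[\sum_{k\ge t}\rho_{t:k}\omega_k\mid\mathcal H_t]$. If $W_{t+1}\ge(\bar f_{t+1}^*)^2$, then Cauchy–Schwarz gives
$$W_t\ge\sum_{a:\,\pi_t(a|S_t)>0}\frac{\pi_t(a|S_t)^2}{\mu_t(a|\mathcal H_t)}f_t^*(S_t,a)^2\ge\bar f_t^*(S_t)^2 .$$
Backward induction from $W_T=0$ proves (a).

For (b) and (c), note that $g_t=e_t+P\bar g_{t+1}$. By Jensen's inequality and induction, $\|P\bar g_{t+1}\|\le\|g_{t+1}\|\le\sum_{k>t}\|e_k\|$. Put $n_t\doteq e_t^2+2|e_t||P\bar g_{t+1}|\ge0$. Then
$$g_t^2-(P\bar g_{t+1})^2\le n_t,\qquad\mathbb E_\pi\sum_tn_t\le\Big(\sum_t\|e_t\|\Big)^2\le\Delta_b^2.\tag{6}$$
If the weights are at most $K$, shifting the index and applying Jensen's inequality and (6) gives
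$$\mathcal R=\sum_t\mathbb E_\pi[\rho_{0:t}g_t^2-\rho_{0:t-1}\bar g_t^2]\le\sum_t\mathbb E_\pi[\rho_{0:t}(g_t^2-\bar g_{t+1}^2)]\le\sum_t\mathbb E_\pi[\rho_{0:t}n_t]\le K\Delta_b^2 .$$
This proves (b).

For (c), the reverse triangle inequality gives
$$\gamma_t^2\le\mathbb E[(\delta_t-\zeta_t)^2|S_t,A_t]=e_t^2+P\bar g_{t+1}^2-(P\bar g_{t+1})^2 .$$
Since $\sum_t\mathbb E_\pi[P\bar g_{t+1}^2]\le\sum_t\|g_t\|^2$, inequality (6) yields $\sum_t\|\gamma_t\|^2\le\sum_t\|e_t\|^2+\Delta_b^2\le2\Delta_b^2$. ∎

### A.2. Proof of Theorem 2

Fix $\theta\in\mathcal F$ and $\theta'\in\mathcal G$. Write $\mathcal T\theta=(k,h)$ and $\phi\doteq(f'-f)/(f'+f)\in[-1,1]$, and let
$$D\doteq\|\theta'-\theta\|_\nu,\qquad E\doteq\|\mathcal T\theta-\theta\|_\nu,\qquad E'\doteq\|\mathcal T\theta-\theta'\|_\nu .$$

*Mean.* Given $(t,s,a)$, the targets $y$ and $z$ have means $k$ and $h^2$. The conditional mean of $\Psi$ therefore equals each of
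$$\tfrac12(b'-b)^2+\tfrac12(f'-f)^2+(b'-b)(k-b')+\phi\,(h^2-f'^2),$$
$$-\tfrac12(b'-b)^2-\tfrac12(f'-f)^2+(b'-b)(k-b)+\phi\,(h^2-f^2).$$
For $g\in\{f,f'\}$ we have $|\phi|g\le|f'-f|$, so $|\phi(h^2-g^2)|\le2|f'-f||h-g|+(h-g)^2$. Cauchy–Schwarz and $2Dx\le D^2/4+4x^2$ now give
$$\tfrac14D^2-5E'^2\le\mathbb E[\Psi]\le-\tfrac14D^2+5E^2 .$$

*Second moment.* We have $|y|\le2B$ and $0\le z\le10B^2$, so $|\Psi|\le16B^2$. The square of the first term of $\Psi$ is at most $9B^2(b'-b)^2$. With $w\doteq(f^2+f'^2)/2$, the square of the second term is at most $10B^2\phi^2(z+w)$. For either $g\in\{f,f'\}$,
$$h^2+w\le2(h-g)^2+\tfrac52(f+f')^2 .$$
The conditional second moment of the second term is thus at most $20B^2(h-g)^2+25B^2(f'-f)^2$. Consequently
$$\mathbb E[\Psi^2]\le50B^2\big(D^2+\min(E,E')^2\big).$$

*Concentration.* Let $\iota\doteq\log(2|\mathcal F||\mathcal G|/\delta_{\rm off})$ and $\beta\doteq222B^2\iota/m$. Apply Bernstein's inequality, a union bound, and $\sqrt{xy}\le x/8+2y$. With probability at least $1-\delta_{\rm off}$, all pairs satisfy
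$$|\hat\Psi-\mathbb E[\Psi]|\le\tfrac18\big(D^2+\min(E,E')^2\big)+\beta .$$
On this event,
$$\tfrac18D^2-6E'^2-\beta\le\hat\Psi(\theta,\theta')\le6E^2+\beta .$$

By the upper bound and realizability, the minimax value is at most $6\eta^2+\beta$. Apply the lower bound to $\hat\theta$ and a $\theta'$ with $E'\le\eta$. This gives $D^2\le96\eta^2+16\beta$, and hence
$$\|\mathcal T\hat\theta-\hat\theta\|_\nu\le D+\eta\le11\eta+60B\sqrt{\iota/m}.$$
Assumption 1 gives $\Delta^2\le CT^2\|\mathcal T\hat\theta-\hat\theta\|_\nu^2\le\lambda_m^2$. Theorem 1 completes the proof. ∎

### A.3. Proof of Theorem 3

Condition on offline data for which $\Delta\le\lambda_m$, and let $K\doteq(\hat\sigma+2\lambda)/\lambda$. Since $|\delta_t|\le3B$, the estimator lies within $3TBK$ of a constant. Hence $|Y-J(\pi)|\le6TBK$. Bernstein's inequality gives
$$\Pr\big(|\hat J-J(\pi)|>\varepsilon\big)\le2\exp\Big(-\frac{N\varepsilon^2}{2(\sigma^2+2TBK\varepsilon)}\Big).$$
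By (3) and $\lambda^2\ge\Delta^2+TB\varepsilon$,
$$\sigma^2+2TBK\varepsilon\le(\hat\sigma+2\lambda)\Big(\hat\sigma+\frac{3\Delta^2+2TB\varepsilon}{\lambda}\Big)\le(\hat\sigma+3\lambda)^2 .$$
The conditional failure probability is therefore at most $\delta_{\rm on}$. Also, (3) gives $\hat\sigma\le\sigma_*+2\lambda$. A union bound with Theorem 2 completes the proof. ∎

### A.4. Proof of Theorem 4

Both lower bounds use the following conventions. To *toss a coin* is to move to one of the states $+$ and $-$ with equal probability. These states pay $+1$ and $-1$ and lead to an absorbing state $\bot$. All other rewards are zero. Thus $q=r$, and $\omega_t(s,a)$ is the probability of a toss at $(s,a)$.

Wherever we do not describe a choice, both actions have the same effect and $\pi$ plays action $0$. At such steps, $\rho_t\ge1$ along the trajectories of $\pi$.

*Construction.* Let
$$H\doteq T-4,\qquad n\doteq\lfloor d/3\rfloor,\qquad M\doteq14m^2,\qquad u\doteq\frac{CnH^2}{32m}\le\frac12 .$$
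An MDP is indexed by $\xi\in\{0,1\}^n$ and a function $\kappa:\{1,\dots,M\}\to\{0,1\}$. Put $k_i\doteq1$ if $\xi_i=1$, and $k_i\doteq1-1/H$ otherwise.

The *chain states* are the triples $(i,w,j)$ with $1\le i\le n$, $1\le w\le M$ and $j\in\{0,1\}$. Such a state is *real* if $j=\kappa(w)$ and a *decoy* otherwise. There are also states $\mathsf g_1,\dots,\mathsf g_n$. In the transitions below, any unassigned probability goes to $\bot$.

- At time $0$, the process moves to a uniform context $i\in\{1,\dots,n\}$.
- At time $1$, $\pi$ is uniform. Action $1$ tosses a coin. Action $0$ leads to $(i,w,\kappa(w))$ with $w$ uniform.
- At times $2,\dots,H+1$, a real state of context $i$ stays in place with probability $k_i$, and so does $\mathsf g_i$. A decoy stays with probability $1-k_i$ and moves to $\mathsf g_i$ with probability $u(2k_i-1)$.
- At time $H+2$, a chain state tosses a coin with probability $u$, and $\mathsf g_i$ does so with probability $1$.

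Under $\nu$, the time is uniform and the action follows $\pi$. At times $0$ and $1$, the state has its law under $\pi$. At times $2,\dots,H+2$, it is a uniform chain state with probability $1/C$, and otherwise uniform on $\{+,-,\bot\}$. At the last time it is uniform on $\{+,-,\bot\}$. Under $\pi$, each chain state has probability at most $1/(2nM)$, and $\mathsf g_i$ is never visited. Since $C\ge4$, Assumption 1 holds.

*Function classes.* Suppose a function equals $x$ at $\mathsf g_i$, equals $ux$ at all chain states of context $i$, and vanishes at $\bot$. At times $2,\dots,H+1$, its expected next value is $k_iux$ from a real state. From a decoy it is $(1-k_i)ux+u(2k_i-1)x=k_iux$ as well.

It follows that $(f_t^*)^2$ equals $k_i^{H+2-t}$ at $\mathsf g_i$ and $uk_i^{H+2-t}$ at every chain state of context $i$. So $f^*=f^\xi$ does not depend on $\kappa$. By the same identity, $\mathcal T(q,f^{\xi'})$ depends only on $(\xi,\xi')$.

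Let $\mathcal F$ consist of the $2^n$ pairs $(q,f^\xi)$, and let $\mathcal G$ consist of their at most $4^n$ images. Then $B=1$, $\eta=0$ and $\log(|\mathcal F||\mathcal G|)\le n\log8\le d$.

*Reduction to testing.* Let $a_i\doteq\sqrt{uk_i^H}$, so that $\sigma_*^2=\frac1{4n}\sum_i(1+a_i)^2\le1$. Only one history of $\pi$ leads to context $i$. Let $x_i$ be the probability that $\mu$ plays action $0$ after that history, and let $o_i\doteq x_i/(1-x_i)$. By Lemma 2(a),
$$\sigma^2(\mu,b)-\sigma_*^2\ge\frac1{4n}\sum_i\Big(\frac1{1-x_i}+\frac{a_i^2}{x_i}-(1+a_i)^2\Big)=\frac1{4n}\sum_i\frac{(o_i-a_i)^2}{o_i}.$$

We have $a_i=\sqrt u$ if $\xi_i=1$, and $a_i\le0.61\sqrt u$ otherwise. Guess $\xi_i=1$ exactly when $o_i\ge0.8\sqrt u$. The function $(o-a)^2/o$ decreases for $o<a$ and increases for $o>a$, so a wrong guess makes the $i$th summand at least $\sqrt u/25$. If $W$ is the fraction of wrong guesses, then
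$$\sigma^2(\mu,b)-\sigma_*^2\ge W\sqrt u/100.\tag{7}$$

*Information.* Draw $\xi$ and $\kappa$ uniformly. Each tuple consults $\kappa$ at no more than one label $w$, and that label is uniform. Consider an idealized experiment in which every tuple uses a fresh fair bit in place of $\kappa(w)$. The two experiments can be coupled to agree unless two tuples share a label. This has probability at most $m^2/(2M)=1/28$.

In the idealized experiment, the tuples are independent given $\xi$. A tuple depends on $\xi_i$ only if it starts from a chain state of context $i$ at a time in $\{2,\dots,H+1\}$, which has probability at most $1/(Cn)$. The state then stays with probability $1/2$, moves to $\mathsf g_i$ with probability $u(2k_i-1)/2$, and otherwise moves to $\bot$. The $\chi^2$-divergence of this law for $\xi_i=0$ from the law for $\xi_i=1$ is
$$\frac{u^2}{H^2}\Big(\frac2u+\frac2{1-u}\Big)\le\frac{4u}{H^2}.$$

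With the other bits fixed, the Kullback–Leibler divergence between the two data laws is therefore at most $4mu/(CnH^2)=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Each guess is thus wrong with probability at least $3/8$. Since $W\le1$, it follows that $\Pr(W\ge1/8)\ge2/7$.

In the true experiment, this probability is at least $2/7-1/28=1/4$, and the same bound holds for some fixed $(\xi,\kappa)$. On the event $W\ge1/8$, inequality (7) and $\sigma_*\le1$ give $\sigma(\mu,b)-\sigma_*\ge\sqrt u/2400$. Finally, $H\ge T/2$ and $n\ge d/6$ give $\sqrt u\ge T\sqrt{Cd/m}/28$. ∎

### A.5. Proof of Theorem 5

*Construction.* Let $H\doteq T-2$. Besides $s_0,+,-,\bot$, there are a waiting state and labels $1,\dots,M$. At every label, $\pi$ plays action $1$ with probability $\alpha$. For $j\in\{1,\dots,M\}$, an episode of MDP $j$ is generated by drawing a uniform label $w$.

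- If $w\ne j$, the process waits until a uniform time in $\{1,\dots,H\}$ and is then at $w$. Action $1$ tosses a coin, and action $0$ leads to $\bot$.
- If $w=j$, the process is at $j$ at all times $1,\dots,H$, whatever the actions. It tosses a coin at time $H$.

This process is an MDP: the waiting state at time $t$ is left with probability $1/(H-t)$, for a uniform label other than $j$. Direct calculation gives
$$\sigma_\pi^2=\Big(1-\frac1M\Big)\alpha+\frac1M\in[\alpha,1],\qquad\sigma_*^2=\Big(1-\frac1M\Big)\alpha^2+\frac1M\le2\alpha\sigma_\pi^2 .$$

*Part (a).* Let $\nu$ be the on-policy law with a uniform time, so that $C=1$. Let $\mathcal F$ contain the $M$ fixed points, and let $\mathcal G$ contain their images under the $M$ Bellman operators. Each $f^*$ is at most $1$ and vanishes at $\pm$, so the images are also bounded by $1$. Moreover, $\eta=0$ and $\log(|\mathcal F||\mathcal G|)\le3\log M\le T$.

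Since $\sqrt{3\alpha}\,\sigma_\pi-\sigma_*\ge0.3\alpha$, Theorem 2 with $\lambda=\lambda_m$ gives the claim once $5\lambda_m\le0.3\alpha$.

*Part (b).* Fix a Markov policy and let $x_{t,w}\doteq\mu_t(1|w)\in(0,1)$. Define
$$g_{t,w}\doteq\Big(1-\frac{\alpha}{x_{t,w}}\Big)_+,\qquad g_w\doteq\frac1H\sum_{t=1}^Hg_{t,w},\qquad g\doteq\frac1M\sum_wg_w,$$
$$\Pi_w\doteq\prod_{t=1}^H\Big(\frac{\alpha^2}{x_{t,w}}+\frac{(1-\alpha)^2}{1-x_{t,w}}\Big).$$
The factor of $\Pi_w$ with $x=x_{t,w}$ satisfies
$$1+\frac{(x-\alpha)^2}{x(1-x)}\ge1+\alpha g_{t,w}^2\ge e^{\alpha g_{t,w}^2/2}.$$
By Jensen's inequality, $\Pi_w\ge e^{\alpha Hg_w^2/2}\ge1$.

For every baseline, Lemma 2(a) shows that in MDP $j$,
$$\sigma^2(\mu,b)\ge\frac1{MH}\sum_{w\ne j}\sum_{t=1}^H\frac{\alpha^2}{x_{t,w}}+\frac{\Pi_j}M\ge\max\Big\{\sigma_\pi^2-\alpha g,\ \frac{\Pi_j}M\Big\},$$
where we used $\alpha/x_{t,w}\ge1-g_{t,w}$. Say that $\mu$ *fails* on $j$ if this maximum exceeds $(1-\tau)\sigma_\pi^2$.

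If $g<\tau$, then $\mu$ fails on every $j$, because $\alpha\le\sigma_\pi^2$. If $g\ge\tau$, then at least a fraction $\tau/2$ of the labels have $g_j\ge\tau/2$. These labels have $\Pi_j\ge M$, so $\mu$ fails on them. Every Markov policy therefore fails on at least a fraction $\tau/2$ of the MDPs.

Now run the learner in a reference MDP in which all $M$ labels follow the first rule. By averaging, there is a $j$ on which its output fails with probability at least $\tau/2$. An episode of the reference MDP and an episode of MDP $j$ can be coupled to agree unless the drawn label is $j$. With at most $\tau M/4$ episodes, the two data laws are within $\tau/4$ in total variation. Hence, when the data come from MDP $j$, the learner fails on $j$ with probability at least $\tau/4$. ∎
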